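# Faster Randomized Reoptimization of a Preprocessed Assignment Problem under Row and Column Changes

Claude

*Autonomous unpublished manuscript*

ABSTRACT

*An optimal assignment in an $m\times m$ matrix can be restored in $O(m^2)$ elementary calculations after one row or one column is replaced. This bound is reduced to $O(m^{2-1/(\log\log m)^c})$, where $c$ is an absolute constant.*

*The new bound holds for every modification, for arbitrary real costs, and for rows and columns presented one at a time in any order. The algorithm starts from optimal primal and dual solutions and needs $m^{2+o(1)}$ preprocessing and storage. It is randomized, and the probability of an error among its first $K$ answers is at most $Km^{-\log m}$.*

*Under the same conditions, the bound applies to shortest routes and negative circuits in a network in which the arcs entering or leaving a node are changed.*

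## INTRODUCTION

Weintraub [19, Theorem 1] showed that one shortest route computation restores an optimal assignment after a row or a column of costs has been changed. The computation takes $O(m^2)$ steps. To our knowledge, no published algorithm improves this bound for a dense real matrix in which both rows and columns may change.

A faster method has to answer without reading most of the matrix. Even for the simpler task of multiplying a fixed Boolean matrix by vectors given one at a time, the best published saving known to us is the amortized factor $2^{\Omega(\sqrt{\log m})}$ of Larsen and Williams [11]. A shortest route computation presents two further difficulties. Its costs are real, and the next row to be examined is known only when the previous one has been dealt with.

In this paper a factor $m^{1/(\log\log m)^c}$ is saved on every modification, after $m^{2+o(1)}$ preprocessing and with a small probability of error. This factor eventually exceeds $2^{(\log m)^{1-\delta}}$ for every $\delta>0$. It is not a fixed power of $m$.

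The method has three parts.

- An identity in characteristic two converts a linear form into a form of higher degree in fewer variables. Repeated conversion leaves so few variables that the form can be tabulated, and single inner products modulo 2 can then be obtained quickly.
- These inner products locate the cheapest cell of a given row within a strip of columns.
- The shortest route computation is arranged so that it asks few such questions.

Section 1 develops these parts and compares them with earlier work. Section 2 gives applications to networks.

## 1. THE ASSIGNMENT PROBLEM AND ITS REOPTIMIZATION

### a) The Assignment Problem:

Let $D=(d_{ij})$ be a real $m\times m$ matrix. An *assignment* marks $m$ cells, no two in the same row or column. It has minimum cost if and only if there are *dual values* $u_i,v_j$ such that $d_{ij}-u_i-v_j\ge 0$ in all cells, with equality in the marked ones.

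An *elementary calculation* is an addition, subtraction or comparison of costs, a standard operation or memory access on words of $O(\log m)$ bits, or the drawing of a random bit. Time is measured in these units. Logarithms are to base 2, and $\tilde O$ omits powers of $\log m$.

We use the following abstraction of Dijkstra's method. A *search* starts with a price $x_j$ for each column. Initially all columns are *live* and no row is *active*. At most $2m$ events follow, each of which either activates a new row $i$ with a label $y_i$ or deletes a live column. The *value* of cell $(i,j)$ is $y_i+d_{ij}+x_j$. After each event, a cell of least value among the active rows and live columns must be reported, if there is such a cell.

Suppose row $r$ has been replaced, and let $(r,j^*)$ be its marked cell. The classical step [8,18,19] can be written as follows.

1) Start a search with $x_j=-v_j$. Activate $r$ with $y_r=0$.

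2) Let $(i,j)$ be the reported cell and $\delta_j$ its value. Call it the *entering cell* of $j$, and delete $j$. If $j\ne j^*$, activate the row $i'$ marked in column $j$, with $y_{i'}=\delta_j-u_{i'}$. Repeat until no column is live.

3) Replace $u_i$ by $-y_i$ and $v_j$ by $v_j+\delta_j$. Follow entering and marked cells alternately from $j^*$ back to $r$, and move the marks to the entering cells of this path.

*Lemma 1: Steps 1–3 produce an optimal assignment and dual values for the modified matrix.*

*Proof:* If $i'$ is activated through column $j$, then cell $(i',k)$ has value $\delta_j+(d_{i'k}-u_{i'}-v_k)\ge\delta_j$. The numbers $\delta_j$ therefore appear in nondecreasing order.

It follows that $\delta_k\le y_i+d_{ik}-v_k$ for all $i,k$. For a row activated before the deletion of $k$, this holds by the choice of the entering cell. For a later row it holds by the preceding inequality. Equality holds in the entering cells and in the old marked cells outside row $r$. Thus the new dual values are feasible, and they give equality in the new marked cells. ∎

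A column is treated by transposition. Our main result is the following.

*Theorem 1: There are an absolute constant $c$ and a randomized algorithm with the following property. Let a real $m\times m$ matrix be given, together with an optimal assignment and its dual values. After $m^{2+o(1)}$ preprocessing, and with $m^{2+o(1)}$ storage, each replacement of a row or a column is processed in*

$$O\left(m^{\,2-1/(\log\log m)^{c}}\right)$$

*elementary calculations in the worst case, and an assignment and dual values are returned. With probability at least $1-Km^{-\log m}$, the first $K$ answers are all optimal. Each modification may depend on the earlier answers.*

The proof is completed in part e). Throughout, $T$ is a sufficiently large integer, and

$$n=3^{2^T},\qquad G=n^{1/T^{10}}.$$

All implied constants are absolute.

### b) Shortening a Linear Form:

We begin with a covering property of $\mathbb Z_3^L$. Distance means Hamming distance, and the *density* of a set is the fraction of the space that it occupies.

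*Lemma 2: Let $a\ge1$ and $1\le k\le 64a$ be integers, and put $L=T^4a$. There are $k$ vectors in $\mathbb Z_3^L$ and a radius $\rho$ such that every vector is within distance $\rho$ of their span, while a ball of radius $\rho+32a$ has density at most $3^{-k+O(a/T^2+\log T)}$.*

*Proof:* Write $V(\rho)$ for the density of a ball of radius $\rho$. Put $\mu=\lceil\log 2L\rceil$, and take the least $\rho$ with $V(\rho)\ge\min(1,3^{\mu-k})$. If $k\le\mu$, the ball is the whole space and the covering is trivial.

Suppose $k>\mu$. Let $X$ have density $\alpha$, and let $\alpha'$ be the density of $X+\{0,\gamma,2\gamma\}$. For uniform $\beta$ and $\gamma$, the points $\beta,\beta-\gamma,\beta-2\gamma$ are pairwise independent. The number of them in $X$ has mean $3\alpha$ and second moment $3\alpha+6\alpha^2$. Hence some $\gamma$ gives $\alpha'\ge3\alpha/(1+2\alpha)$, that is,

$$1/\alpha'-1\le(1/\alpha-1)/3.$$

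Starting from the ball, $k-\mu$ such choices reach density at least $1/2$. Pairwise independence also shows that some $\gamma$ gives $1-\alpha'\le(1-\alpha)^2$. After $\mu$ choices of this kind the uncovered density is at most $2^{-2L}<3^{-L}$, so it is zero.

It remains, in either case, to bound the larger ball. Hoeffding's inequality gives

$$V(2L/3-8L/T^2)\le\exp(-128a)<3^{-k},$$

so $\rho>2L/3-8L/T^2$. For $\rho\le i\le L$, the ratio of the sizes of the spheres of radii $i$ and $i-1$ is $2(L-i+1)/i\le1+O(T^{-2})$. Consequently

$$V(\rho+32a)\le V(\rho-1)\,(32a+2)\,\bigl(1+O(T^{-2})\bigr)^{32a+1}.$$

The bound follows from $V(\rho-1)<3^{\mu-k}$ and $\log a\le2\log T+a/T^2$. ∎

Let $F$ be the field with four elements. A *register* is a finite set $P$ together with a subspace $J$ of the functions $P\to F$. Its *waste* is $\dim J/|P|$.

Given registers $(P_r,J_r)$, put $\Omega=\prod_rP_r$. A function on $\Omega$ has *type $r$* if, whenever the other coordinates are fixed, it belongs to $J_r$ as a function of coordinate $r$. A sum of functions of various types is called *negligible*.

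A *converter of degree $q$ from length $k$ to length $k'$* consists of registers and of maps $\phi_S:F^k\to F^{k'}$, one for each $S\in\Omega$. It must have the following property. For every family $(\ell_S)_{S\in\Omega}$ of linear forms on $F^k$, there is a family $(Q_S)_{S\in\Omega}$ of $q$-linear forms on $F^{k'}$ such that, for every $z$, the function

$$S\longmapsto Q_S\bigl(\phi_S(z),\dots,\phi_S(z)\bigr)-\ell_S(z)$$

is negligible.

*Lemma 3: There is a constant $C$ such that the following converters exist for all integers $1\le\kappa\le a$. Here $E=C(a/T^2+\log T)$, and every register has $3^{9T^8a}$ points.*

*A) One of degree 2 from length $3^a$ to length $3^{\kappa+1}$, with one register of waste at most $3^{a-2\kappa+E}$.*

*B) For each positive even $h\le3^a$, one of degree 32 from length $3^{ah/2}$ to length $63\cdot3^{\kappa h}$, with $h$ registers, each of waste at most $3^{a-16\kappa+E}$.*

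*The converters, their maps and the forms $Q_S$ can be computed in time polynomial in $|\Omega|$.*

*Proof:* In case A put $h=1$ and $q=t=2$. In case B put $q=32$ and $t=16$.

Name each index $j$ of $z$ by a word of $h$ letters from an alphabet of size $3^a$. In case B use the values, at $h$ fixed points, of the polynomials of degree less than $h/2$ over the field with $3^a$ elements. Two such names differ in more than $h/2$ places. In both cases we obtain, by averaging:

(∗) Given $j$ and a list of $q$ indices different from $j$, there is a place at which at least $t$ members of the list differ from $j$.

Put $L=T^4a$. Associate with the $3^a$ letters strings of length $L$ over $9T^4$ symbols, any two of which agree in fewer than $a$ positions. They can be chosen greedily, since each choice excludes a fraction at most $\binom La(9T^4)^{-a}\le3^{-a}$ of all strings. The *block* of a letter is the set of the $L$ pairs (position, symbol) in its string. Distinct blocks share fewer than $a$ pairs.

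Let $P$ be the space of vectors over $\mathbb Z_3$ indexed by all $9T^8a$ pairs, and let $\Omega=P^h$. The restriction of an element of $P$ to a block is regarded as a vector in $\mathbb Z_3^L$.

Apply Lemma 2 with $k=(2q-1)\kappa$. Divide its vectors into $2q-1$ groups of $\kappa$, with spans $\Sigma_1,\dots,\Sigma_{2q-1}$. Call an element of $P$ *bad* if its restriction to some block is within distance $\rho+32a$ of a sum of at most $2q-1-t$ of these subspaces. The bad elements have density at most

$$3^a\cdot2^{2q-1}\cdot3^{(2q-1-t)\kappa}\cdot V(\rho+32a)\le3^{a-t\kappa+E}.$$

Let $\omega\in F$ have order 3. The characters $\chi_\beta(S)=\omega^{\langle\beta,S\rangle}$ form a basis of the $F$-valued functions on any finite vector space over $\mathbb Z_3$. In each register, let $J$ be spanned by the characters of the bad elements. This gives the stated waste. A character of $\Omega$ is negligible if one of its $h$ components is bad.

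We next define the maps. For $\sigma=(\sigma_1,\dots,\sigma_h)\in(\mathbb Z_3^L)^h$, define $\sigma[j]\in\Omega$ as follows: its component $l$ equals $\sigma_l$ on the block of the $l$-th letter of $j$, and is zero elsewhere. Squaring is a bijection of $F$, so there is a unique $\zeta_j$ with $\zeta_j^q=z_j$. The coordinates of $\phi_S(z)$ are

$$\phi_S(z)_{s,\sigma}=\sum_j\zeta_j\,\chi_{\sigma[j]}(S),\qquad1\le s\le2q-1,\quad\sigma\in\Sigma_s^{\,h}.$$

There are at most $(2q-1)3^{\kappa h}$ of them, and we pad with zeros if necessary.

By linearity it suffices to construct $Q_S$ when $\ell_S(z)=\chi_\beta(S)z_j$, for fixed $\beta\in\Omega$ and $j$. By Lemma 2, choose $\sigma^s\in\Sigma_s^{\,h}$ so that, for each $l$, the restriction of $\beta_l$ to the block of the $l$-th letter of $j$ is within distance $\rho$ of $\sum_s\sigma_l^s$. Put

$$\psi_s=\chi_{-\sigma^s[j]}(S)\,\phi_S(z)_{s,\sigma^s}=\zeta_j+\eta_s,\qquad
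\eta_s=\sum_{j'\ne j}\zeta_{j'}\,\chi_{\sigma^s[j']-\sigma^s[j]}(S).$$

Let $e_i$ denote the elementary symmetric polynomial of degree $i$ in $2q-1$ variables. Then

$$e_q(\psi)=\sum_{i=0}^q\binom{q-1+i}{i}\zeta_j^{\,i}\,e_{q-i}(\eta)=z_j+e_q(\eta).\tag{1}$$

Indeed, $q$ is a power of 2, so the binomial coefficient is even for $0<i<q$ and odd for $i=0,q$.

The expression $\chi_\beta(S)e_q(\psi)$ is homogeneous of degree $q$ in the coordinates of $\phi_S(z)$. Ordering the factors of each monomial turns it into a $q$-linear form, which we take as $Q_S$. By (1), the error is a linear combination of characters $\chi_{\beta'}$ with

$$\beta'=\beta+\sum_{s\in A}\bigl(\sigma^s[j_s]-\sigma^s[j]\bigr),\qquad|A|=q,\quad j_s\ne j.$$

Take a place $l$ given by (∗), and let $A'$ consist of those $s\in A$ for which $j_s$ differs from $j$ at $l$. Restrict $\beta'_l$ to the block of the $l$-th letter of $j$. A term with $s\in A\setminus A'$ contributes zero. A term with $s\in A'$ contributes $-\sigma_l^s$, except in fewer than $a$ positions. The restriction is therefore within distance $\rho+qa$ of $\sum_{s\notin A'}\sigma^s_l$. Since $|A'|\ge t$, the element $\beta'_l$ is bad, and the error is negligible.

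Each greedy choice above, including those of Lemma 2, ranges over at most $|P|$ possibilities. All sums and forms have size polynomial in $|\Omega|$. This gives the time bound. ∎

Converter A doubles the degree and nearly halves the logarithm of the length, so it can be repeated many times with little loss. Converter B loses more, but its registers can be made small even when the vector is long. It will be used first.

### c) Single Inner Products:

*Lemma 4: There is a positive integer constant $c_0$ such that, with $Z=n^{T^{c_0}}$, the following holds. A 0-1 matrix with $Z$ rows and $n$ columns can be preprocessed in time $O(Z^2)$. Any 0-1 vector $z$ can then be loaded in time $O(Z/G)$. After loading, the inner product modulo 2 of $z$ with any specified row can be found in time $O(n^{1/10})$. The procedure is deterministic and uses words of $O(\log Z)$ bits.*

*Proof:* We first reduce a family of linear forms to one table entry per form, up to a negligible error. We then remove the error.

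*Composition.* Let $\Omega$ be the product of the registers of all the converters to be used. Every use receives registers of its own. Start with linear forms $(\ell_S)_{S\in\Omega}$ on $F^n$. We maintain multilinear forms $Q_S$, independent of $z$, such that

$$f(S)=Q_S\bigl(z^1(S),\dots,z^\Delta(S)\bigr)$$

differs from $\ell_S(z)$ by a negligible function. The arguments $z^i(S)$ depend only on $z$ and on the coordinates of $S$ in registers already used. Initially $\Delta=1$ and $z^1(S)=z$.

To convert the first argument, write $S=(S',S'')$, where $S'$ belongs to the new registers. Expand $Q_S$ as a sum of monomials in the other arguments, each multiplied by a linear form in the first. For each monomial and each $S''$, apply the converter to the resulting family indexed by $S'$.

When $S''$ is fixed, all the old arguments are constant. The change in $f$ is thus negligible as a function of $S'$ for every $S''$, and hence negligible on $\Omega$. One argument has been replaced by $q$ shorter ones. A *round* does this to every argument present at its start.

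*Choice of rounds.* Let $h$ be the power of 2 with $T^{20}\le h<2T^{20}$. Begin with $\log h$ rounds of converter B. For arguments of length $3^b$, take $a=2b/h$ and $\kappa=a/8$. The new length is $63\cdot3^{b/4}$, which we pad to $3^{b/2}$. In these rounds $a$ is a power of 2 and is at least $2^T/h^2$, so Lemma 3 applies. They end with $h^5$ arguments of length $3^{a_0}$, where $a_0=2^T/h$.

Put $B=C+70$. While the length is $3^a$ with $a>6B\log T$, perform a round of converter A with

$$\kappa=\lceil a/2+a/T+B\log T\rceil.$$

The new exponent satisfies $\kappa+1\le a(1/2+1/T)+2B\log T\le a$. After $i\le T$ of these rounds it is

$$a_i\le8\cdot2^{T-i}+5B\log T.\tag{2}$$

There are therefore at most $T$ such rounds.

At the end there are at most $h^52^T$ arguments, each of length $T^{O(1)}$. Each conversion increases the number of arguments, so the number $\nu$ of registers is at most $h^62^T\le64T^{120}2^T$.

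In every round $a\le2^{T+1}/T^{20}$, and Lemma 3 gives waste at most $3^{-a/T}T^{-140}$. Write $p_r$ for the waste of register $r$, and put $\varepsilon=1/(9T^9)$, so that $|P_r|^\varepsilon=3^{a/T}$. For large $T$,

$$|P_r|\le n^{18/T^{12}},\qquad\sum_r|P_r|^{-1}\le1,\qquad\sum_rp_r|P_r|^\varepsilon\le2^T/T^{10}.\tag{3}$$

In every round, the number of arguments times the logarithm of their length is at most $2^TT^{O(1)}$. This is immediate for the rounds of B and follows from (2) for the others. Thus $|\Omega|$ and the number of coefficients of every intermediate form are at most $n^{T^{O(1)}}$.

The final arguments have $2^TT^{O(1)}$ coordinates altogether. We can therefore tabulate every $Q_S$ at all possible arguments in time $n^{T^{O(1)}}$. Given $z$, we can also compute the table addresses $(z^1(S),\dots,z^\Delta(S))$ for all $S$ in time $n^{T^{O(1)}}$. The addresses do not depend on the forms $\ell_S$. Once they are known, each value $f(S)$ is obtained by one reference to a table.

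*Removal of the error.* In each register choose $I_r\subset P_r$ such that restriction to $I_r$ is a bijection from $J_r$ onto $F^{I_r}$. Then $|I_r|=p_r|P_r|$. Let $\pi_r$ replace a function of coordinate $r$ by the member of $J_r$ that agrees with it on $I_r$. These operators commute, and $\Pi=\prod_r(1-\pi_r)$ annihilates all negligible functions.

Call $S$ *free* if $S_r\notin I_r$ for every $r$. Since $p_r\le1/2$, (3) shows that the number $N$ of free points satisfies

$$N=|\Omega|\prod_r(1-p_r)\ge|\Omega|/G^2.$$

Divide the rows of the matrix into groups of $N$, completing the last with zero rows. Within a group, assign the rows to the free points as the forms $\ell_S$, and set $\ell_S=0$ at the other points. Every $\pi_r$ annihilates the function $S\mapsto\ell_S(z)$. Hence

$$\ell_S(z)=(\Pi f)(S).\tag{4}$$

*Loading and answering.* Put $H=n^{1/50}$. For a set $U$ of registers, write $\|U\|=\prod_{r\in U}|P_r|$ and $\pi_U=\prod_{r\in U}\pi_r$. Let $\Omega_U$ be the set of points with $S_r\in I_r$ for all $r\in U$.

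Call $U$ *light* if $\|U\|\le H$. Call it *critical* if it is not light but becomes light when its largest index is removed. Every set that is not light has exactly one critical initial segment. Since signs are immaterial in $F$,

$$\Pi f=\sum_{U\text{ light}}\pi_Uf+\sum_{U\text{ critical}}\pi_Uf_U,\qquad
f_U=\prod_{r>\max U}(1-\pi_r)\,f.\tag{5}$$

To load $z$, compute the addresses. Then, in every group of rows, tabulate $f_U$ on $\Omega_U$ for every critical $U$. This is done by reading $f$ on $\Omega_U$ and applying the operators one at a time. They act on coordinates outside $U$, so no other points are needed. The work is at most $\nu^{O(1)}\max_r|P_r|\le G$ per point. By (3),

$$\sum_{U\text{ critical}}|\Omega_U|\le|\Omega|\,H^{-\varepsilon}\prod_r\bigl(1+p_r|P_r|^\varepsilon\bigr)\le|\Omega|\,H^{-\varepsilon}G.$$

As $H^\varepsilon=G^{T/450}$, a group is loaded in time $O(NG^4H^{-\varepsilon})=O(N/G)$.

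To obtain one inner product, evaluate (4) by means of (5). The term belonging to $U$ is a known linear combination of at most $\|U\|$ values of $f$ or $f_U$, all at points of $\Omega_U$. Every light or critical set has $\|U\|\le H^2$. The number of such sets is at most $H^2\prod_r(1+|P_r|^{-1})=O(H^2)$. The time is therefore $H^4\nu^{O(1)}=O(n^{1/10})$.

Finally, choose $c_0$ so that $|\Omega|$, the time to prepare one group, and the time to compute the addresses are all at most $Z/G$. There are at most $2Z/N$ groups, and they share the addresses. The stated bounds follow. ∎

### d) The Cheapest Cell of a Row:

We may assume that $m$ is large. From now on $T$ is the largest integer for which $Z\le m^{1/\log\log m}$. Then $T\le\log\log m$, and

$$Z=m^{o(1)},\qquad\log G=\Omega\left(\frac{\log m}{(\log\log m)^{c_0+11}}\right).\tag{6}$$

Put $w=n^{1/8}$. A *tile* is a real matrix $A$ with $Z$ rows and $w$ columns. Given prices $x_j\in\mathbb R\cup\{\infty\}$, write $j\prec_ik$ if $A_{ij}+x_j<A_{ik}+x_k$, or if these quantities are equal and $j<k$. A *question* consists of a row $i$ and a proper subset $Y$ of the columns. Its answer is the first column outside $Y$ in the order $\prec_i$.

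*Lemma 5: A tile can be preprocessed in time $\tilde O(Z^3)$. Prices can then be loaded in time $\tilde O(Zw/G)$, and a question answered in time $\tilde O(n^{1/10}+|Y|)$. The column returned always lies outside $Y$. If the tile, the prices and the question are independent of the random choices made in preprocessing, it is the correct column with probability at least $1-m^{-2\log m}$.*

*Proof:* For every pair $j,k$, sort the rows by $A_{ij}-A_{ik}$ and divide them into $w^4$ consecutive classes of equal size. Whatever the prices, the rows with $j\prec_ik$ form an initial segment of this order. For finite prices this is seen by comparing $A_{ij}-A_{ik}$ with $x_k-x_j$. If either price is infinite, the segment contains all rows or none.

At most one class is split for each pair. Call the rows of the split classes *exceptional*. There are at most $Z/w^2$ of them. When prices are loaded, sort the columns in each exceptional row. A question about such a row is answered by examining the first $|Y|+1$ columns.

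For each $k$, define a vector $z^k$ with $w^5\le n$ coordinates, padded to length $n$. Its coordinate $(j,l)$ is 1 if all rows in class $l$ of the pair $j,k$ satisfy $j\prec_ik$, and is 0 otherwise. These vectors and the split classes are found by examining the two ends of each class.

For a set $W$ of columns, let $M^{k,W}$ be the 0-1 matrix whose row $i$ has a 1 in position $(j,l)$ exactly when $j\in W$ and $i$ belongs to class $l$ of the pair $j,k$. This matrix does not depend on the prices. If $i$ is not exceptional, the inner product of its row with $z^k$ counts the $j\in W$ with $j\prec_ik$.

Suppose $M^{k,W}$ has been preprocessed and $z^k$ loaded, as in Lemma 4. Subtracting the contribution of $Y$ directly, we obtain the parity of $|W\cap X|$, where

$$X=\{j\notin Y:j\prec_ik\},$$

in time $O(n^{1/10}+|Y|)$.

Let $b$ be the least power of 2 with $2^b\ge4w$, and give the columns distinct names of $b$ bits. Put $\lambda=\lceil\log m\rceil$. In preprocessing, draw $\lambda^4$ independent sets of columns. For each set, choose $e$ uniformly from $\{1,\dots,b\}$ and include every column independently with probability $2^{-e}$. For each drawn set and each bit position, let $W$ consist of the members whose names have a 1 in that position, and preprocess $M^{k,W}$ for all $k$. There are $\tilde O(w)$ matrices, which gives the bounds for preprocessing and loading.

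To answer a question, start with any $k\notin Y$ and take the drawn sets in turn. From $b$ parities, obtain the bitwise sum of the names of those members of $X$ that belong to the current set. If this sum names a column of $X$, which is checked directly, replace $k$ by that column. Return the final $k$.

The set $X$ never grows. Suppose it is nonempty before a trial. With probability $1/b$ we have $2|X|\le2^e<4|X|$. In that event, the probability that the drawn set meets $X$ in exactly one column, and that this column is among the first $\lceil|X|/2\rceil$, is

$$\lceil|X|/2\rceil\,2^{-e}(1-2^{-e})^{|X|-1}\ge1/16.$$

Thus, conditionally on the earlier trials, $|X|$ falls below half its size with probability at least $1/(16b)$. At most $b$ such reductions empty $X$, and $b=o(\lambda)$. Divide the trials into $\lambda$ batches of $\lambda^3$. The probability of failure is at most

$$\lambda\exp\bigl(-\lambda^3/(16b)\bigr)\le m^{-2\log m}.\qquad∎$$

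### e) Carrying Out a Search:

For the purposes of a search we may assume that $Z$ divides $m$, by adding rows that are never active and columns that are never live. Divide the columns into *strips* of $w$, and each strip into tiles. Divide the transpose of $D$ in the same way. Preprocess all tiles by Lemma 5. Let $g$ be the power of 3 with $g^3\le G<27g^3$.

To *offer* a cell of an active row is to compare its value with the least value so far offered in its column, and to retain the better cell. Offers in deleted columns are ignored. The live columns are kept in a heap, and after each event the best retained cell is reported. All cells of the first active row are offered, so that a report is always defined.

The events are divided into *phases* of $p=m/g^2$. A row is *young* if it was activated in the current phase. Each column has a counter, which is set to zero at the start of a phase. The following states also refer only to the current phase.

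- A column becomes *withdrawn* when it is deleted or when its counter reaches $m/w$.
- A strip is *open* while it has fewer than $w/g$ withdrawn columns, and is *closed* thereafter.
- A column is *exposed* if it is withdrawn or lies in a closed strip.

A young row $i$ *selects* in an open strip by asking the question $(i,Y)$, where $Y$ is the set of withdrawn columns of the strip. If the answer is $j$, the cell $(i,j)$ is offered, the selection is recorded at $j$, and the counter of $j$ is increased by one. Selections are made one at a time, and changes of state take effect immediately.

A phase proceeds as follows.

1) Load the labels as prices into the transposed tiles, using $\infty$ for inactive rows. In each of these tiles, ask for the best row of every column of $D$ that it contains, with $Y$ empty. Offer the cells found in active rows.

2) Load the column prices into the tiles of $D$, using $\infty$ for columns that are not live.

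3) When a row is activated, let it select in every open strip.

4) When a column is deleted, let each row that selected it select again in that strip, provided the strip is still open.

5) Offer each cell of a young row and an exposed column as soon as both conditions hold.

*Lemma 6: A search takes $\tilde O(m^2/g)$ time, whatever answers are given to its questions. If those answers are correct, so are its reports.*

*Proof:* For correctness it is enough to show that, for every active row $i$ and live column $j$, some offered cell in a live column has value at most that of $(i,j)$.

If $i$ is not young, Step 1 offered a cell in column $j$ that is at least as good. If $i$ is young and $j$ is exposed, Step 5 offered $(i,j)$ itself.

In the remaining case the strip of $j$ is open. Let $j'$ be the latest selection of $i$ in it. Column $j$ was not withdrawn when that selection was made, so $j'=j$ or $j'\prec_ij$. In particular, $j'$ has finite price and was live at the start of the phase. It had not been deleted when it was selected, for it would then have belonged to $Y$. It has not been deleted since, by Step 4. Thus $(i,j')$ is the required cell.

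We now count the work in one phase. Since $w/n^{1/10}\ge G$, Steps 1 and 2 take

$$\tilde O\bigl(m^2/G+m^2n^{1/10}/w\bigr)=\tilde O(m^2/g^3).$$

Step 3 makes at most $pm/w$ selections. A withdrawn column is never selected again, so no counter exceeds $m/w$. Step 4 therefore also makes at most $pm/w$ selections. Each selection takes $\tilde O(w/g)$ time, giving $\tilde O(pm/g)=\tilde O(m^2/g^3)$ in all.

The counters sum to at most $2pm/w$, so at most $2p$ of them reach $m/w$. At most $3p$ columns are withdrawn, and the closed strips contain at most $3pg$ columns. Step 5 consequently makes $O(p^2g)=O(m^2/g^3)$ offers.

There are at most $2g^2$ phases, and the bound follows. ∎

*Proof of Theorem 1:* By Lemma 5 and (6), the tiles are preprocessed in $m^{2+o(1)}$ time and storage.

A cell belongs to one tile of $D$ and one of its transpose. After a modification we rebuild every tile containing a changed cell, in time $\tilde O(mZ^3)=m^{1+o(1)}$. We then perform the step of Lemma 1, using Lemma 6 for its search. For a modified column, the two families of tiles exchange roles. The time is $\tilde O(m^2/g)$. By (6), this is within the stated bound for $c=c_0+12$.

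To bound the error, consider the execution in which every question receives its correct answer, with all remaining ties broken by fixed rules. Its outputs do not depend on our random choices. Neither do the modifications chosen in response to those outputs, nor the tiles, prices and questions that arise.

The actual execution agrees with this one until its first wrong answer. A search asks at most $m^2$ questions. By Lemma 5, the probability of a wrong answer during $K$ modifications is at most $Km^2m^{-2\log m}\le Km^{-\log m}$. ∎

### f) Comparison with Earlier Approaches:

The closest results are Weintraub's theorem [19] and its version for sparse networks by Morita, Shiroshita, Yamaguchi and Yokoi [13]. Both are deterministic, and both take quadratic time on a full matrix. Sankowski's dynamic algorithm [16] treats changes of single arcs, in time pseudopolynomial in the costs. For polynomially bounded integer costs, solving each problem afresh by the algorithm of [5] takes $m^{2+o(1)}$ time.

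One row change and one column change can encode the question whether a specified submatrix of a fixed Boolean matrix contains a 1. This is the problem underlying the reductions of [10], and it makes the bound of Larsen and Williams [11] a natural point of comparison. For online products of real matrices and vectors in the $(\max,+)$ algebra, Cairo, Farina and Rizzi [3] save a logarithmic factor. The subcubic algorithms of Alman and Vassilevska Williams [1] multiply matrices that are both known in advance.

Several ideas in the proof come from earlier work.

- The use of (1) was suggested by the two-server information retrieval schemes of [6,20].
- The blocks in Lemma 3 form a Nisan–Wigderson design [14], and Lemma 2 is a version of the greedy construction of covering codes [7].
- Tabulation on short arguments goes back to [2]. The division (5) into terms evaluated on demand and sums prepared beforehand is modelled on the data structure for thin matrix products in [1].
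- Lemma 5 uses Fredman's comparison of differences [9], Matoušek's division into classes [12], and random isolation of a witness [17]. A related reduction for real costs appears in [4].
- The counters of part e) adapt the treatment of congested nodes in [15].

The constants in Theorem 1 are very large, and the result is asymptotic only. We do not obtain $O(m^{2-\delta})$ for a fixed $\delta>0$, nor a deterministic algorithm.

## 2. PARAMETRIC ANALYSIS

The algorithm only adds, subtracts and compares costs, so it also works with pairs of numbers ordered lexicographically. Represent an arc of cost $d$ by $(0,d)$ and a missing arc by $(1,0)$. Associate with a network on $m$ nodes the resulting matrix, with zero diagonal.

The following applications have the preprocessing, storage and error bounds of Theorem 1.

i) Shortest Routes with Unrestricted Costs.

Suppose an optimal assignment and dual values are given for the initial matrix. After any change in the arcs entering a node, or in those leaving it, we can find either a negative circuit or shortest routes from any specified node $r$, in $O(m^{2-1/(\log\log m)^c})$ time.

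First apply Theorem 1. If the optimal assignment has negative cost, one of the cycles of its permutation is negative. That cycle contains no missing arc, and so is a negative circuit.

Otherwise the diagonal is optimal, and $u_j+v_j=0$ for all $j$. Mark the diagonal and perform Steps 1 and 2 of Section 1a) from row $r$. For $j\ne r$ the label is $y_j=\delta_j+v_j$. The proof of Lemma 1 gives $y_j\le y_i+d_{ij}$ for all $i$, with equality in the entering cell. The labels are therefore the distances from $r$, and the entering cells give the routes. A positive first component indicates a node that cannot be reached.

ii) Successive Augmentations of a Minimum Cost Flow.

Consider a network without parallel arcs, given with node weights that make the reduced residual costs nonnegative. Let $d_{ij}$ be the least cost of a residual arc from $i$ to $j$. The weights supply dual values for the diagonal, so a cheapest augmenting route is found as in i). The distances serve as the next weights [8,18].

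An augmentation changes at most $2m$ cells, however many arcs it saturates. Their tiles are rebuilt in $m^{1+o(1)}$ time. Each augmentation therefore takes $O(m^{2-1/(\log\log m)^c})$ elementary calculations.
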